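\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,framed,tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\dbu}{\textup{DBU}}
\newcommand{\tqbf}{\textup{TQBF}}
\newcommand{\pspace}{\textup{PSPACE}}
\newcommand{\pre}{\mathit{pre}}
\newcommand{\post}{\mathit{post}}
\newcommand{\Eval}{\mathsf{Eval}}
\newcommand{\problem}[3]{\begin{framed}\noindent #1\\
  \textit{Instance:} #2\\ \textit{Question:} #3\end{framed}}

\title{A Two-World Proof that Dynamic Belief Update\\ is PSPACE-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dynamic Belief Update is a model checking problem for dynamic epistemic logic.
Van de Pol, van Rooij and Szymanik proved that it is PSPACE-complete, even for
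single-pointed S5 models. We give a simpler, self-contained proof. Our reduction
uses two initial worlds, one proposition, and two-event actions with
propositional preconditions and no postconditions. The updated model is a Boolean
cube with one extra world, and a quantified Boolean formula is translated symbol
by symbol. As in the original proof, the number of agents is unbounded. A variant
with larger actions needs only two agents.
\end{abstract}

\section{Introduction}

Suppose that a painting is put through a series of tests. A genuine painting
passes all of them, whereas a forgery may pass or fail each one. An expert who is
shown only the third result will consider it possible that the painting is
genuine exactly if it passed the third test. A colleague who is shown every
result except the third must allow for both outcomes of that test. So the beliefs
of the first expert report the value of a Boolean variable, and the beliefs of
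the second quantify over it. We show that nothing more is needed to make
reasoning about beliefs \pspace-hard.

Van de Pol, van Rooij and Szymanik \cite{PRS} formalized this kind of reasoning,
known as theory of mind, in dynamic epistemic logic (DEL). Their problem
\textsc{Dynamic Belief Update} (\dbu) asks whether a statement about beliefs
holds once a given list of actions has taken place. Their main theorem says that
\dbu{} is \pspace-complete, and that hardness holds already for single-pointed S5
models. Their reduction moreover uses one proposition, two events per action and
no postconditions. We reprove the theorem with all of these restrictions.

Aucher and Schwarzentruber \cite{AS} had established \pspace-completeness for
general DEL model checking, with a reduction that uses non-S5 relations and
nondeterministic choice between actions. Bolander, Jensen and Schwarzentruber
\cite{BJS} obtained hardness for single-pointed models, without the restriction
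to S5. Later, de Haan and van de Pol \cite{HP} showed that DEL model checking for
single-pointed S5 models stays hard with two agents and a constant number of
propositions, even if all updates are semi-private announcements. The
parameterized cases left open in \cite{PRS} were classified by Bolander and
Lequen \cite{BL}.

The proof closest to ours is that of \cite{PRS}. From it we keep the plan of
using one two-event action per Boolean variable and one agent per quantifier. The
correspondence between quantifiers and knowledge operators is also known for
symbolically represented models; see Su et al.\ \cite{SSLZ} and Behnke et al.\
\cite[Theorem~2.8]{BGGW}. There, each variable is available as a proposition.
With a single proposition and no postconditions, the difficulty is to store an
assignment and read it back. In \cite{PRS} an assignment is stored as a group of
worlds with a gadget for each true variable, and modal preconditions remove parts
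of these gadgets. Our contribution is to dispense with this storage. The sequence
of events is already an assignment, and one marked world suffices to read all of
its bits.

Sections~\ref{sec:prelim} and~\ref{sec:model} contain the definitions.
Section~\ref{sec:main} contains the whole proof of the theorem, and
Section~\ref{sec:two} adds the two-agent variant. In Section~\ref{sec:discussion}
we compare the constructions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Dynamic Epistemic Logic}

We use the framework of \cite{PRS}, whose update operation goes back to
\cite{BMS}. Fix finite sets $P$ of propositions and $\mathcal A$ of agents. All
models are finite and given explicitly.

\begin{definition}[Epistemic model, state]
An \emph{epistemic model} $M=(W,R,V)$ has a set $W$ of worlds, a relation $R_g$
on $W$ for each $g\in\mathcal A$, and a valuation $V\colon W\times P\to\{0,1\}$.
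A \emph{state} is an epistemic model with a non-empty set of designated worlds.
\end{definition}

\begin{definition}[Language and truth]
Formulas are built from propositions with $\neg$, $\wedge$ and the operators
$B_g$. We write $\hat B_g$ for $\neg B_g\neg$, and $\top$ for a fixed tautology.
Propositions are evaluated by $V$, the connectives are classical, and
$M,w\models B_g\theta$ iff $M,v\models\theta$ whenever $wR_gv$. A state satisfies
a formula if all its designated worlds do.
\end{definition}

\begin{definition}[Action]
An \emph{action} has a set $E$ of events, a relation $S_g$ on $E$ for each agent
$g$, and a non-empty set of designated events. Each event $e$ carries a formula
$\pre(e)$, its precondition, and a conjunction of literals $\post(e)$, its
postcondition. The action has \emph{no postconditions} if $\post(e)=\top$ for
all~$e$.
\end{definition}

\begin{definition}[Product update]
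For a state $s$ and an action $a$, the worlds of $s\otimes a$ are the pairs
$(w,e)$ such that $w$ satisfies $\pre(e)$. Agent $g$ relates $(w,e)$ to $(v,f)$
iff $wR_gv$ and $eS_gf$. A proposition $p$ holds at $(w,e)$ iff $\post(e)$
entails $p$, or $p$ holds at $w$ and $\post(e)$ does not entail $\neg p$. A pair
is designated iff both its components are. A sequence of actions is
\emph{applicable} in $s$ if each successive update leaves a designated world.
\end{definition}

A state or action is \emph{single-pointed} if it has exactly one designated
element, and \emph{S5} if all its relations are equivalence relations.

We write the worlds of $s_0\otimes a_1\otimes\dots\otimes a_k$ as tuples
$(w,e_1,\dots,e_k)$. They are related componentwise. If there are no
postconditions, a world keeps the valuation of its first component. If in
addition the preconditions are propositional, it follows that
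\begin{equation}\label{eq:worlds}
(w,e_1,\dots,e_k)\text{ is a world}
\quad\text{iff}\quad
w\text{ satisfies }\pre(e_1)\wedge\dots\wedge\pre(e_k).
\end{equation}

\subsection{Complexity Theory}

We build quantified Boolean formulas from variables $x_1,\dots,x_m$ with $\neg$,
$\wedge$ and $\forall x_i$, and we read $\exists x_i$ as $\neg\forall x_i\neg$.
An assignment is a vector $\alpha\in\{0,1\}^m$. The only outside result that we
need is that the following problem is \pspace-complete, also for formulas in
prenex form \cite{SM}.

\problem{\tqbf}{A quantified Boolean formula $\varphi$ without free variables.}
{Does $\varphi$ evaluate to true?}

\section{Computational-level Model of Theory of Mind}\label{sec:model}

In the model of \cite{PRS}, an observer starts from a representation of a
situation, watches some actions, and then judges a statement about the beliefs of
those involved.

\problem{\dbu{} -- \textsc{Dynamic Belief Update}}
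{Sets $P$ and $\mathcal A$ and, over these, a state $s_0$, a sequence of actions
$a_1,\dots,a_k$ applicable in $s_0$, and a formula $\chi$.}
{Is $\chi$ satisfied by $s_0\otimes a_1\otimes\dots\otimes a_k$?}

With the usual update modalities, the question reads
$s_0\models[a_1]\dots[a_k]\chi$. Lower bounds for \dbu{} therefore carry over to
DEL model checking. Lower bounds for S5 also hold for KD45, because equivalence
relations are serial, transitive and Euclidean.

\section{Complexity Results}

\subsection{PSPACE-completeness}\label{sec:main}

\begin{theorem}\label{thm:hard}
\dbu{} is \pspace-hard. With the agents given as part of the input, this holds
even if the initial state and all actions are single-pointed and S5, $P=\{y\}$,
the initial state has two worlds, and each action has two events, with
preconditions $\neg y$ and $\top$ and no postconditions.
\end{theorem}

\begin{proof}
We reduce from \tqbf. In terms of the opening example, $y$ says that the painting
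is genuine, action $a_i$ is the $i$th test, and its events $1$ and $0$ are
passing and failing. Figure~\ref{fig:cube} shows the outcome of three tests.

Let $\varphi$ be an instance of \tqbf{} with variables $x_1,\dots,x_m$. For each
$i\le m$ there are two agents: $r_i$ \emph{observes} only the index $i$, and
$q_i$ \emph{observes} every index except $i$.
\begin{itemize}
\item The state $s_0$ has worlds $0$ and $1$, with $y$ true only at $1$. Every
agent relates all pairs of worlds. World $0$ is designated.
\item For $1\le i\le m$, the action $a_i$ has events $0$ and $1$, with
$\pre(0)=\neg y$, $\pre(1)=\top$ and no postconditions. Agents who observe $i$
have the identity relation, and the others relate all pairs of events. Event $0$
is designated.
\item The formula $\varphi^*$ is obtained from $\varphi$ by replacing each
quantifier $\forall x_i$ by $B_{q_i}$, and each remaining occurrence of $x_i$ by
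$\hat B_{r_i}y$.
\end{itemize}
This instance can be written down in polynomial time.

By \eqref{eq:worlds}, the worlds of $s_0\otimes a_1\otimes\dots\otimes a_m$ are
the pairs $(0,\alpha)$ for all $\alpha\in\{0,1\}^m$, together with
$(1,1\cdots1)$, which is the only world where $y$ holds. An agent relates
$(w,\alpha)$ to $(v,\beta)$ iff $\alpha$ and $\beta$ agree on the indices that
the agent observes. The world $(0,0\cdots0)$ is designated, so the actions are
applicable.

We show by induction that, for every subformula $\theta$ of $\varphi$ and every
world $(w,\alpha)$,
\[
(w,\alpha)\models\theta^*\quad\text{iff}\quad\theta\text{ is true under }\alpha .
\]
For $\theta=x_i$, the left side says that $r_i$ relates $(w,\alpha)$ to
$(1,1\cdots1)$, which means that $\alpha_i=1$. Negation and conjunction commute
with the translation. For $\theta=\forall x_i\,\eta$, the assignments that occur
in the $q_i$-successors of $(w,\alpha)$ are exactly the two vectors $\beta$ that
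agree with $\alpha$ outside $i$; both occur because $(0,\beta)$ is always a
world. By the induction hypothesis, $B_{q_i}\eta^*$ thus holds at $(w,\alpha)$
iff $\eta$ is true under both vectors, that is, iff $\forall x_i\,\eta$ is true
under $\alpha$.

In particular, $\varphi^*$ holds at the designated world iff $\varphi$ is true.
\end{proof}

\begin{figure}[tb]
\centering
\begin{tikzpicture}[every node/.style={font=\scriptsize}]
  \coordinate (c000) at (0,0);     \coordinate (c100) at (2.4,0);
  \coordinate (c010) at (0,1.8);   \coordinate (c110) at (2.4,1.8);
  \coordinate (c001) at (0.9,0.6); \coordinate (c101) at (3.3,0.6);
  \coordinate (c011) at (0.9,2.4); \coordinate (c111) at (3.3,2.4);
  \coordinate (extra) at (4.4,2.4);
  \fill[black!15] (c100)--(c110)--(c111)--(c101)--cycle;
  \draw (c000)--(c010)--(c011)--(c001)--cycle;
  \draw (c100)--(c110)--(c111)--(c101)--cycle;
  \draw[very thick] (c000)--(c100) (c010)--(c110) (c001)--(c101) (c011)--(c111);
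  \draw[dashed] (c111)--(extra);
  \foreach \n/\p in {000/below,100/below,010/left,110/above left,
                     001/above left,101/right,011/above,111/above}
    {\fill (c\n) circle (2pt); \node[\p] at (c\n) {$\n$};}
  \fill (extra) circle (2pt); \node[right] at (extra) {$y$};
\end{tikzpicture}
\caption{The updated model for $m=3$. No agent can tell the extra $y$-world from
the corner $111$. Apart from that world, the classes of $q_1$ are the four thick
edges, and the classes of $r_1$ are the left and right faces. The corners that
satisfy $\hat B_{r_1}y$ are those of the shaded face.}
\label{fig:cube}
\end{figure}

\begin{theorem}\label{thm:complete}
\dbu{} is \pspace-complete, both in general and under the restrictions of
Theorem~\ref{thm:hard}.
\end{theorem}

\begin{proof}
It remains to decide arbitrary instances in polynomial space. We use the
recursion of Aucher and Schwarzentruber \cite{AS}, extended to postconditions and
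multi-pointed states as in \cite{PRS}.

Let $s_j=s_0\otimes a_1\otimes\dots\otimes a_j$. For a world
$h=(w,e_1,\dots,e_j)$ of $s_j$, the procedure $\Eval(h,\theta)$ decides whether
$\theta$ holds at $h$.
\begin{itemize}
\item For a proposition $p$, it starts from $V(w,p)$ and applies the
postconditions of $e_1,\dots,e_j$ in order.
\item For a negation or conjunction, it calls itself on the immediate
subformulas.
\item For $B_g\eta$, it runs through the tuples $h'=(v,f_1,\dots,f_j)$ to which
$g$ relates $h$ componentwise. It tests whether $h'$ is a world by calling
$\Eval((v,f_1,\dots,f_{i-1}),\pre(f_i))$ for $i=1,\dots,j$, stopping at the first
failure. It accepts iff $\Eval(h',\eta)$ accepts for every $h'$ that passes.
\end{itemize}
Let $c_i$ be the largest size of a precondition in $a_i$. The quantity
$|\theta|+c_1+\dots+c_j$ strictly decreases in every recursive call. The clauses
restate the semantics, so the procedure is correct by induction on this quantity.
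The recursion depth is linear in the input size, and each call stores only two
tuples and a few pointers. Hence polynomial space suffices.

Finally, we run through all tuples of designated components, test as above which
of them are worlds of $s_k$, and accept iff $\chi$ holds at all of those.
\end{proof}

\subsection{A Variant with Two Agents}\label{sec:two}

The proof of the main theorem is now complete. We add that the same two initial
worlds also give two-agent hardness, first proved in \cite[Theorem~3]{HP}, if
actions may have more than two events. Letting two agents alternate along a path
is a standard device (cf.\ \cite{HM,PRS}), and variables are read by following
paths in \cite{AS} as well.

\begin{proposition}\label{prop:two}
With no bound on the number of events per action, \dbu{} is \pspace-hard even if
there are two agents, the initial state and all actions are single-pointed and
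S5, $P=\{y\}$, the initial state has two worlds, every precondition is $y$ or
$\neg y$, and there are no postconditions.
\end{proposition}

\begin{proof}
The idea is to carry an assignment along a path whose $i$th link can overwrite
the $i$th bit. Let $\varphi=Q_mx_m\dots Q_1x_1\,\psi$ be an instance of \tqbf,
with $\psi$ quantifier-free. By adding a dummy variable, we may assume that $m$
is even.

Call the integers $-m,\dots,m$ \emph{levels}. Put $\lambda_t=y$ for odd $t$ and
$\lambda_t=\neg y$ for even $t$. For $-m<t\le m$, the \emph{link} $\{t-1,t\}$
belongs to the first agent if $t$ is odd and to the second agent otherwise. The
links of each agent are pairwise disjoint.

Define $s_0$ as in Theorem~\ref{thm:hard}, now for these two agents. For
$1\le i\le m$, the events of $a_i$ are all pairs $(t,b)$ of a level and a bit,
except $(-i,0)$. The precondition of $(t,b)$ is $\lambda_t$, and $(m,1)$ is
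designated. We specify each agent's relation by its classes. For each link
$\{t-1,t\}$ of that agent, the events on these two levels form one class if
$t=i$, and are otherwise split into two classes according to their bit. Any
remaining events form singleton classes.

By \eqref{eq:worlds}, a tuple $(w,e_1,\dots,e_m)$ is a world of the final model
iff the levels of all its events have the parity of $w$. Write
\[
\langle t,\alpha\rangle=\bigl(t\bmod 2,\,(t,\alpha_1),\dots,(t,\alpha_m)\bigr).
\]
For $t\ge0$ this is always a world, and for $t=-i<0$ it is a world iff
$\alpha_i=1$. The world $\langle m,1\cdots1\rangle$ is designated, so the actions
are applicable.

For adjacent levels $t,u$ whose link belongs to $g$, let $D_{t,u}\theta$
abbreviate $\hat B_g(\lambda_u\wedge\theta)$. In a $g$-successor of a world
$\langle t,\alpha\rangle$, every event has level $t$ or $u$. If the successor
satisfies $\lambda_u$, then by parity all its events have level $u$. The classes
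allow the $i$th bit to change iff $i=\max(t,u)$. Therefore
\begin{equation}\label{eq:step}
\begin{split}
\langle t,\alpha\rangle\models D_{t,u}\theta\quad\text{iff}\quad
&\theta\text{ holds at some world }\langle u,\beta\rangle\\
&\text{with }\beta_i=\alpha_i\text{ for all }i\ne\max(t,u).
\end{split}
\end{equation}

Let $t_0,\dots,t_n$ be the walk that rises in unit steps from level $0$ to level
$i-1$ and then descends to level $-i$. Put
$\rho_i=D_{t_0,t_1}\cdots D_{t_{n-1},t_n}\top$. We claim that
$\langle0,\alpha\rangle\models\rho_i$ iff $\alpha_i=1$. The walk avoids the link
$\{i-1,i\}$, so by \eqref{eq:step} it preserves the $i$th bit, and that bit must
be $1$ at level $-i$. Conversely, if $\alpha_i=1$, we can set bits $1,\dots,i-1$
to $1$ on the way up and keep them on the way down. Every tuple visited is then a
world.

Let $\chi_0$ be $\psi$ with each $x_i$ replaced by $\rho_i$. For $1\le j\le m$,
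let $\chi_j$ be $D_{j,j-1}\chi_{j-1}$ if $Q_j=\exists$, and
$\neg D_{j,j-1}\neg\chi_{j-1}$ if $Q_j=\forall$. Then, for all $\alpha$,
\[
\langle j,\alpha\rangle\models\chi_j
\quad\text{iff}\quad
Q_jx_j\dots Q_1x_1\,\psi\text{ is true under }\alpha .
\]
For $j=0$ this follows from the claim. The induction step follows from
\eqref{eq:step}, since both values of the $j$th bit give a world at level
$j-1\ge0$. Thus $\chi_m$ holds at the designated world iff $\varphi$ is true.
Each action has $4m+1$ events and $\chi_m$ has size $O(m|\varphi|)$, and the
instance can be constructed in polynomial time.
\end{proof}

\section{Discussion \& Conclusions}\label{sec:discussion}

Table~\ref{tab:compare} sets our reductions beside the original one. The argument
of \cite{PRS} has to follow modal preconditions through a sequence of changing
models, identify the groups of worlds that represent assignments, and keep these
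apart from the auxiliary worlds that the updates also create. None of these steps
arises in Theorem~\ref{thm:hard}. The final model is read off from
\eqref{eq:worlds}, every world carries an assignment, and the induction
hypothesis holds at every world.

\begin{table}[ht]
\centering
\begin{tabular}{@{}lccc@{}}
\toprule
 & \cite[Theorem 1]{PRS} & Theorem~\ref{thm:hard} & Proposition~\ref{prop:two}\\
\midrule
initial worlds    & $2m+1$ & $2$ & $2$\\
preconditions     & $\top$, \ $\neg\hat B_iy\vee y$ & $\top$, \ $\neg y$
                  & $y$, \ $\neg y$\\
events per action & $2$ & $2$ & $4m+1$\\
agents            & $m+1$ & $2m$ & $2$\\
\bottomrule
\end{tabular}
\caption{The reductions for a formula with $m$ variables. All three use
single-pointed S5 models, one proposition, $m$ actions and no postconditions.}
\label{tab:compare}
\end{table}

Theorem~\ref{thm:hard} bounds the number of events and
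Proposition~\ref{prop:two} bounds the number of agents. Neither bounds both, so
we do not reprove the later result on two-agent semi-private announcements
\cite[Theorem~4]{HP}.

For \dbu{} as a model of theory of mind, the proof shows how little factual
uncertainty worst-case hardness requires. There is one unknown fact, it never
changes, and no precondition refers to anyone's beliefs. The hardness comes from
nested questions about agents who have seen different parts of the evidence.

\end{document}
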